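\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\xrightarrow{\rm d}}
\DeclareMathOperator{\FI}{FI}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\bf Efficient semi-supervised linear regression with more post-outcome surrogates than labels}
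\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surrogate variables can make unlabeled data useful for linear regression, but they often outnumber the labeled outcomes. Chen, Yan and Zhang (2026) obtained efficient estimators with pre- and post-outcome surrogates for jointly Gaussian data of fixed dimension. We let the outcome noise have an unknown law, let all dimensions grow without sparsity, and determine exactly when efficient estimation remains possible. With $n$ labeled observations out of $N$, the covariates and pre-outcome surrogates may number $o(n)$. The post-outcome surrogates may number $o(n)$ if the outcome noise is Gaussian, and $o(N)$ if it has any other law with finite variance and Fisher information. One estimator attains the efficiency bound under these conditions. If both types of surrogate are informative and the unlabeled fraction does not vanish, no estimator attains it uniformly when one of the conditions fails. The bound is explicit, and it is strictly smaller than the Gaussian bound for every non-Gaussian law. We also give extensions to non-Gaussian surrogate noise.
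\end{abstract}

\section{Introduction}

In many studies the outcome $Y$ must be ascertained by hand and is available for only $n$ subjects, whereas covariates and surrogate variables are recorded for all $N$ subjects. The surrogates can be very numerous. Health records, for instance, may hold thousands of measurements on a cohort in which a few hundred charts have been reviewed. An efficient analysis has to find the combination of surrogates that carries the information about $Y$, and the labels may be too few to reveal it.

\citet{cyz} separate the surrogates generated before $Y$ from those generated after it. Their main results show that a one-step surrogate-assisted EM (SAEM) estimator attains the Cram\'er--Rao bound when the data are jointly Gaussian and all dimensions are fixed. For other laws they give a weighted version whose limiting covariance has trace no larger than that of supervised least squares. Both restrictions have been studied in related problems.

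\emph{Many surrogates.} For semi-supervised estimation of a mean, \citet{zbc} adjust for $o(\sqrt n)$ auxiliary variables by least squares. \citet{zb} show that, with cross-fitting, any consistent estimate of the slope suffices, and the lasso provides one when the slope is sparse. Sparse imputation models are also the basis of the surrogate-assisted method of \citet{hou}. These methods learn the imputation rule from the labels. Their efficiency guarantees therefore do not cover a dense rule with more than $n$ coefficients.

\emph{Non-Gaussian noise.} When the joint law is unrestricted, the efficient estimator imputes the conditional mean of the estimating function \citep{rrz}. \citet{ji} attain this bound whenever that conditional mean is estimated consistently. A smaller variance is possible if the errors are independent of the regressors. This is the subject of adaptive estimation \citep{bickel}, which \citet{muller} extends to missing responses without surrogates.

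A separate line of work argues that unlabeled data should help to predict a cause from its effects, and should not help in the opposite direction \citep{scholkopf,kugelgen}. In linear models such an asymmetry is produced by non-Gaussian errors \citep{shimizu}. Non-Gaussian directions can be located without labels by projection pursuit \citep{huber,blanchard}, provided that the dimension is small relative to the total sample size \citep{bkn,mukherjee}. This raises the question of how many surrogates of each type can be used with no loss of efficiency.

We answer this question in the model of \citet{cyz}, with the Gaussian law of the outcome noise replaced by an unknown one. The number of pre-outcome surrogates must be $o(n)$. The same holds for post-outcome surrogates when the outcome noise is Gaussian, but otherwise their number need only be $o(N)$. Theorem~\ref{thm:upper} gives an estimator under these conditions, Theorem~\ref{thm:lower} shows that it is efficient, and Theorem~\ref{thm:nec} shows that the conditions are necessary. Its variance equals that of SAEM under Gaussian noise and is strictly smaller under every other law considered, even in fixed dimension. To our knowledge, no earlier result attains the efficiency bound with more surrogates than labels while leaving their coefficients and covariance matrix unrestricted.

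\section{Semi-supervised linear regression with many surrogates}

Each subject has covariates $X\in\R^p$, pre-outcome surrogates $S_1\in\R^{d_1}$, an outcome $Y\in\R$ and post-outcome surrogates $S_2\in\R^{d_2}$, where $p,d_1,d_2\ge1$. Subjects are independent and identically distributed. All variables are observed for the $n$ subjects in $\cI$, and all but $Y$ for the $m$ subjects in $\cJ$. Write $N=n+m$, $W=(X^\top,S_1^\top)^\top$ and $q=p+d_1$. The model of \citet{cyz} is
\begin{equation}\label{eq:model}
S_1=\alpha^{*\top}X+\eps_1,\qquad Y=\beta^{*\top}W+\eps_2,\qquad S_2=\gamma_{12}^{*\top}W+\gamma_3^*Y+\eps_3.
\end{equation}
Eliminating $Y$ from the last equation gives
\[
S_2=\Pi^{*\top}W+v,\qquad v=\gamma_3^*\eps_2+\eps_3,
\]
where $\Pi^*=\gamma_{12}^*+\beta^*\gamma_3^{*\top}$ varies freely. We study the two main targets of that paper.

(a) The coefficient $\beta^*=(\beta_1^{*\top},\beta_2^{*\top})^\top$, whose first block $\beta_1^*\in\R^p$ is the direct effect of $X$ on $Y$.

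(b) The prediction parameter $\theta^*=\beta_1^*+\alpha^*\beta_2^*$, which is the coefficient in the regression of $Y$ on $X$ alone.

Let $\sigma^2=\var(\eps_2)>0$. The covariance matrices of $X,W,\eps_1,\eps_3,v$ are denoted by $\Sigma_X,\Sigma_W,\Sigma_1,\Sigma_3,\Sigma_v$ and are assumed positive definite. The strengths of the two types of surrogate are
\[
r_n=\beta_2^{*\top}\Sigma_1\beta_2^*,\qquad
\kappa_n=\sigma^2\gamma_3^{*\top}\Sigma_v^{-1}\gamma_3^*
=\frac{\sigma^2\gamma_3^{*\top}\Sigma_3^{-1}\gamma_3^*}{1+\sigma^2\gamma_3^{*\top}\Sigma_3^{-1}\gamma_3^*}.
\]
Throughout, $n\to\infty$ and
\[
\tau_n=m/N\to\tau\in[0,1],\qquad \kappa_n\to\kappa\in[0,1),\qquad r_n\to r\in[0,\infty).
\]
Subject to these limits, the coefficients and covariance matrices may depend on $n$ in any way. We impose neither sparsity nor eigenvalue bounds. For a fixed Gaussian law, Theorem~1 of \citet{cyz} gives the limiting covariance matrices
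\begin{equation}\label{eq:saem}
\sigma^2(1-\tau\kappa)\,\Sigma_W^{-1}\qquad\text{and}\qquad\{\sigma^2(1-\tau\kappa)+(1-\tau)r\}\,\Sigma_X^{-1}
\end{equation}
for the SAEM estimators of $\beta^*$ and $\theta^*$.

We use the following notation. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and a sample average $\avg$. The $1$-Wasserstein distance between laws on $\R$ is $\cW$. A random vector $\zeta$ with a weakly differentiable density $f$ has score $\psi_\zeta=-\nabla f/f$ and Fisher information $\FI(\zeta)=E\{\psi_\zeta(\zeta)\psi_\zeta(\zeta)^\top\}$. When $\FI(\zeta)$ is finite, it is positive definite, every subvector of $\zeta$ has finite information, and $E\nabla g(\zeta)=E\{g(\zeta)\psi_\zeta(\zeta)\}$ for every bounded smooth $g$ with bounded gradient.

\section{Surrogate-Assisted Projection Pursuit Algorithm}

Our main results use the two assumptions below. Section~\ref{sec:ext} relaxes the first.

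\begin{assumption}[Unknown outcome noise]\label{ass:law}
The variables $X,\eps_1,\eps_2,\eps_3$ are centered and mutually independent, and $X,\eps_1,\eps_3$ are Gaussian. The law $F$ of $\eps_2$ does not depend on $n$ and has finite variance and finite Fisher information.
\end{assumption}

\begin{assumption}[Dimensions]\label{ass:dim}
We have $p+d_1=o(n)$. If $F$ is Gaussian then $d_2=o(n)$, and otherwise $d_2=o(N)$.
\end{assumption}

Under Assumption~\ref{ass:law}, the residual $v$ is informative about $\eps_2$ only through the index $\gamma_3^{*\top}\Sigma_v^{-1}v$. If $F$ is not Gaussian, neither is this index, so it can be sought without labels. We order the directions of $v$ by their distance from normality, following the sequential Wasserstein projection pursuit of \citet{mukherjee}. The labels are then used only to combine the leading directions.

Once the index is found, the problem has a residual vector $\zeta=(e,t^\top)^\top$ of fixed dimension. The scalar $e$ belongs to the outcome, and $t$ is also seen in the unlabeled data. Put $J=\FI(\zeta)^{-1}$, partitioned according to $(e,t)$, and $J_0=\FI(t)^{-1}$. Define
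\begin{equation}\label{eq:eff}
\begin{aligned}
w&=\{\tau J_{tt}+(1-\tau)J_0\}^{-1}J_{te}, &\qquad s&=J_{ee}-\tau J_{et}w,\\
g&=(1,-\tau w^\top)J\psi_\zeta, & \chi&=w^\top J_0\psi_t.
\end{aligned}
\end{equation}
The functions $g$ and $\chi$ will give the influence of a labeled and of an unlabeled subject. Direct multiplication shows that
\begin{equation}\label{eq:id}
g=\big(s,\,(1-\tau)w^\top J_0\big)\psi_\zeta,\quad
E(g\psi_\zeta^\top)=(1,-\tau w^\top),\quad
Eg^2+\tau(1-\tau)E\chi^2=s.
\end{equation}

We estimate the scores by kernel score matching \citep{hyvarinen,zhou}. Let $\cH$ be the reproducing kernel Hilbert space of the kernel $\exp(-\|x-y\|^2/2)$ on $\R^\ell$. Given points $x_i\in\R^\ell$, set
\begin{equation}\label{eq:score}
\widehat\psi=\mathop{\arg\min}_{f\in\cH^\ell}\Big[\avg\big\{\|f(x_i)\|^2-2\dv f(x_i)\big\}+\lambda\|f\|_{\cH^\ell}^2\Big],\qquad\lambda=(q/n)^{1/6},
\end{equation}
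and estimate the Fisher information by $\avg\widehat\psi(x_i)\widehat\psi(x_i)^\top$. The minimizer is found by solving a finite linear system. We call the resulting procedure Surrogate-Assisted Projection Pursuit (SAPP).

\begin{algo}\label{alg}
Surrogate-Assisted Projection Pursuit (SAPP).

\smallskip
\textit{Input:} The labeled and unlabeled samples, each divided into five parts $\cI_k$ and $\cJ_k$ whose sizes differ by at most one. Fold $k$ is $\cI_k\cup\cJ_k$.

\smallskip
\textit{Step} 1. On fold 1, regress $S_2$ on $W$. Let $\widehat v_i$ be the residuals and $\widehat\Sigma_v=\avg\widehat v_i\widehat v_i^\top$. Let $\widehat Q(h)$ be the $\cW$-distance between the empirical law of $h^\top\widehat v_i$ and $\cN(0,1)$. For $l=1,\dots,d_2$, let $\widehat h_l$ maximize $\widehat Q(h)$ subject to $h^\top\widehat\Sigma_vh=1$ and $h^\top\widehat\Sigma_v\widehat h_{l'}=0$ for all $l'<l$.

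\smallskip
\textit{Step} 2. For each $k\in\{1,2,4,\dots\}$ with $k\le n/20$, use $\cI_2$ to regress $Y$ on $W$ and the variables $\widehat h_l^\top S_2$, $l\le\min(k,d_2)$. Write the surrogate part of the fit as $\widehat c_k^\top S_2$.

\smallskip
\textit{Step} 3. Use $\cI_3$ to regress $Y$ on $W$ and all the variables $\widehat c_k^\top S_2$. Write the surrogate part of the fit as $\widehat c^\top S_2$. Set $\widehat h=\widehat c/(\widehat c^\top\widehat\Sigma_v\widehat c)^{1/2}$, or $\widehat h=\widehat h_1$ if $\widehat c=0$, and $T=\widehat h^\top S_2$.

\smallskip
\textit{Step} 4. Use $\cI_4$ to regress $Y$ and $T$ on $W$, with coefficients $\widetilde\beta$ and $\widetilde\pi$. Put $\widetilde t_i=T_i-\widetilde\pi^\top W_i$ and $\widetilde\zeta_i=(Y_i-\widetilde\beta^\top W_i,\widetilde t_i^\top)^\top$. Apply \eqref{eq:score} to $(\widetilde\zeta_i)_{i\in\cI_4}$ and to $(\widetilde t_i)_{i\in\cI_4}$. Substitute the estimates and $\tau_n$ into \eqref{eq:eff} to obtain $\widehat w,\widehat s,\widehat g,\widehat\chi$.

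\smallskip
\textit{Step} 5. On fold 5, compute
\[
D=\frac1n\sum_{i\in\cI_5}W_i\,\widehat g(\widetilde\zeta_i)+\frac1N\sum_{i\in\cJ_5}W_i\,\widehat\chi(\widetilde t_i).
\]

\textit{Output:} Repeat Steps 1--5 for the five cyclic rotations of the folds, and return
\[
\widehat\beta=\frac15\sum_{k=1}^5\widetilde\beta^{(k)}+\Big(\frac1N\sum_{i\in\cI\cup\cJ}W_iW_i^\top\Big)^{-1}\sum_{k=1}^5D^{(k)},\qquad
\widehat\theta=\widehat\beta_1+\widehat\alpha\widehat\beta_2,
\]
where $\widehat\alpha$ is the least-squares coefficient of $S_1$ on $X$ over all $N$ subjects.
\end{algo}

Ties and singular cases are resolved by fixed measurable rules that use only the residuals from the regressions on $W$. The algorithm is not told whether $F$ is Gaussian. For inference, let $\widehat s_\beta$ be the average of the five values of $\widehat s$, and let $\widehat s_\theta=\widehat s_\beta+(1-\tau_n)\widehat r$ with $\widehat r=N^{-1}\sum_i\{\widehat\beta_2^\top(S_{1i}-\widehat\alpha^\top X_i)\}^2$.

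\section{Theory}
\subsection{Upper and lower bounds}

Let $Z\sim\cN(0,1)$ be independent of $\eps_2$, and put
\[
t_\kappa=\sqrt\kappa\,\eps_2/\sigma+\sqrt{1-\kappa}\,Z,\qquad j=\frac1{\sigma^2\FI(\eps_2)},\qquad j_\kappa=\frac1{\FI(t_\kappa)}.
\]
For $\zeta=(\eps_2,t_\kappa)^\top$ we have $J_{ee}=\sigma^2j$, $J_{et}=\sigma\sqrt\kappa\,j$, $J_{tt}=\kappa j+1-\kappa$ and $J_0=j_\kappa$. We denote the corresponding value of $s$ by $s_\beta$, and define $s_\theta$ from it:
\begin{equation}\label{eq:s}
s_\beta=\sigma^2\left[j-\frac{\tau\kappa j^2}{\tau(\kappa j+1-\kappa)+(1-\tau)j_\kappa}\right],\qquad s_\theta=s_\beta+(1-\tau)r.
\end{equation}
Our first theorem gives the limit law of every linear contrast.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:law} and~\ref{ass:dim} hold, and let $c=c_n$ be any deterministic nonzero vectors of the appropriate dimension. Then the SAPP estimators satisfy the following.

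(i) $\sqrt n\,c^\top(\widehat\beta-\beta^*)/(c^\top\Sigma_W^{-1}c)^{1/2}\tod\cN(0,s_\beta)$.

(ii) $\sqrt n\,c^\top(\widehat\theta-\theta^*)/(c^\top\Sigma_X^{-1}c)^{1/2}\tod\cN(0,s_\theta)$.

(iii) $\widehat s_\beta\to s_\beta$ and $\widehat s_\theta\to s_\theta$ in probability, and (i) and (ii) remain true when $\Sigma_W$ and $\Sigma_X$ are replaced by their full-sample estimates.
\end{theorem}

For the lower bounds, fix $F$, the limits $\tau,\kappa,r$, and the sequences $m,p,d_1,d_2$. Call a sequence of laws \emph{admissible} if it satisfies Assumption~\ref{ass:law} with these quantities. An estimator of $c^\top\beta^*$ or $c^\top\theta^*$ has \emph{uniform limit law} $L$ if its error, normalized as in Theorem~\ref{thm:upper}, converges in distribution to $L$ along every admissible sequence. Theorem~\ref{thm:upper} says that SAPP has this property under Assumption~\ref{ass:dim}. Competing estimators may use $F$, $\kappa$ and $r$.

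\begin{theorem}\label{thm:lower}
Whatever the dimensions, every uniform limit law of an estimator of $c^\top\beta^*$ is the convolution of $\cN(0,s_\beta)$ with a probability measure. The same holds for $c^\top\theta^*$ with $s_\theta$ in place of $s_\beta$.
\end{theorem}

Thus SAPP loses nothing to first order from estimating the noise law or the index.

\begin{remark}[Comparison with existing estimators]
Theorem~\ref{thm:upper} improves on \eqref{eq:saem} in both its dimension conditions and its variance.

\emph{Dimension.} SAEM inverts the labeled residual covariance matrix of $S_2$, so it is undefined when $q+d_2>n$. For non-Gaussian $F$, Theorem~\ref{thm:upper} allows $d_2$ to grow at any rate relative to $n$, given enough unlabeled data.

\emph{Variance relative to SAEM.} By the Cram\'er--Rao inequality, $j\le1$ and $j_\kappa\le1$, and $j=1$ only for Gaussian $F$. In the Gaussian case $j=j_\kappa=1$, and \eqref{eq:s} reduces to \eqref{eq:saem}. In general, replacing $j_\kappa$ by $1$ in \eqref{eq:s} gives
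\[
s_\beta\le\sigma^2(1-\tau\kappa)\cdot\frac{j}{1-\tau\kappa+\tau\kappa j},
\]
and the last factor is less than one whenever $j<1$. Under independent errors, the optimally weighted estimators of \citet{cyz} still have the variances \eqref{eq:saem}, so SAPP improves strictly on these too. For Laplace noise with $\tau=1$ and $\kappa=1/2$, we have $j=1/2$ and $s_\beta=\sigma^2/3$, against $\sigma^2/2$ for SAEM.

\emph{Variance relative to the nonparametric bound.} The bound of \citet{rrz} and \citet{ji} replaces $s_\beta$ by $\sigma^2-\tau E\chi_0^2$, where $\chi_0=E(\eps_2\mid t_\kappa)$. With $g_0=\eps_2-\tau\chi_0$, this equals $Eg_0^2+\tau(1-\tau)E\chi_0^2$. The first identity in \eqref{eq:id} gives $E(g_0g)+\tau(1-\tau)E(\chi_0\chi)=s_\beta$, so $s_\beta\le\sigma^2-\tau E\chi_0^2$ by the Cauchy--Schwarz inequality. For $\tau<1$ the ratio of the two is at most $j/(1-\tau)$, which can be arbitrarily small. This gain uses the independence of the errors, which those authors do not assume.
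\end{remark}

\begin{remark}[Computation]\label{rem:comp}
Step 1 is a nonconvex problem, and Theorem~\ref{thm:upper} concerns its global maximizers. Statistical query lower bounds \citep{dks} suggest that fast algorithms cannot cover the whole range $d_2=o(N)$. For skewed noise there is a closed-form substitute, based on the skewness vector of \citet{mori}. On half of fold 1, compute the least-squares coefficient $\widehat\Pi$ of $S_2$ on $W$ and the inverse $M$ of the residual second-moment matrix. On the other half, put $x_i=S_{2i}-\widehat\Pi^\top W_i$ and
\[
\widehat c_1=M\avg\{x_i(x_i^\top Mx_i-d_2)\}.
\]
Pass this single vector to Step 3. If Assumption~\ref{ass:law} holds with $E\eps_2^3\ne0$ and $E\eps_2^6<\infty$, and if $q=o(n)$ and $d_2(d_2+q)=o(N)$, then the conclusions of Theorem~\ref{thm:upper} remain valid. This version needs only linear algebra and still allows $d_2\gg n$ when $N\gg n^2$.
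\end{remark}

\subsection{The impact of the number of surrogates}

We next show that none of the conditions in Assumption~\ref{ass:dim} can be weakened.

\begin{theorem}\label{thm:nec}
Suppose that $\tau,\kappa,r>0$.

(i) Fix a coordinate of $\beta_1^*$. An estimator of it with uniform limit law $\cN(0,s_\beta)$ exists if and only if Assumption~\ref{ass:dim} holds. The same is true for a coordinate of $\theta^*$ and the law $\cN(0,s_\theta)$.

(ii) If $F$ is Gaussian and $d_2/n\to\infty$, then every uniform limit law for a coordinate of $\beta_1^*$ is the convolution of $\cN(0,\sigma^2)$ with a probability measure.
\end{theorem}

\begin{remark}[The roles of the two types of surrogate]
Consider a block of surrogates whose size is much larger than $n$ and much smaller than $N$.

\emph{Pre-outcome surrogates.} The law of $(X,S_1,S_2)$ places no restriction on $\beta_2^*$, so the relevant combination of $S_1$ can be learned only from labels. The efficiency bound is then unattainable for both targets, whatever the law $F$.

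\emph{Post-outcome surrogates.} If $F$ is Gaussian, part (ii) shows that the supervised variance for $\beta_1^*$ cannot be reduced uniformly, however large $m$ is. For every other $F$, the full gain is available. The Gaussian law is therefore the only one for which the two types of surrogate have the same dimension threshold. In particular, the temporal role of a large block matters even for $\theta^*$, although the SAEM estimator of $\theta^*$ is unchanged when roles are reassigned \citep[Theorem~4]{cyz}.
\end{remark}

\subsection{Extension to non-Gaussian surrogate noise}\label{sec:ext}

The index can be found even when $\eps_3$ has many non-Gaussian directions of its own.

\begin{assumption}[Partly non-Gaussian surrogate noise]\label{ass:gen}
The variables $X,\eps_1,\eps_2,\eps_3$ are centered and mutually independent, $X$ and $\eps_1$ are Gaussian, and $F$ is fixed with finite variance. For a constant $C$ and all $h$, $E\exp(h^\top\eps_3)\le\exp(Ch^\top\Sigma_3h)$. Moreover, $\eps_3=\eps_3'+\eps_3''$ with independent centered summands, where $\eps_3'$ is Gaussian, possibly degenerate, and $b_n=\tr\{\Sigma_3^{-1}\var(\eps_3'')\}=o(n)$.
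\end{assumption}

Since $b_n$ is at most the rank of $\var(\eps_3'')$, the last condition allows $o(n)$ non-Gaussian factors with arbitrary loadings. It is automatic when $d_2=o(n)$. The \emph{linear version} of SAPP takes $J$ and $J_0$ in Step 4 to be the sample second-moment matrices of $\widetilde\zeta_i$ and $\widetilde t_i$, and sets $\widehat g(e,t)=e-\tau_n\widehat wt$ and $\widehat\chi(t)=\widehat wt$. It recovers the variances \eqref{eq:saem}.

\begin{theorem}\label{thm:lin}
Under Assumptions~\ref{ass:dim} and~\ref{ass:gen}, the linear version satisfies the conclusions of Theorem~\ref{thm:upper} with $s_\beta$ replaced by $\sigma^2(1-\tau\kappa)$ and $s_\theta$ by $\sigma^2(1-\tau\kappa)+(1-\tau)r$.
\end{theorem}

In fixed dimension no Gaussian assumption is needed at all. We omit Steps 1--3 and take $T=S_2$ to estimate $\beta^*$. To estimate $\theta^*$, we apply the same formula for $\widehat\beta$ with $X$ in place of $W$ and $T=(S_1^\top,S_2^\top)^\top$.

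\begin{theorem}\label{thm:fixed}
Let the law of the data be fixed. Suppose that $X,\eps_1,\eps_2,\eps_3$ are centered and mutually independent with finite fourth moments, and that $\eps_1,\eps_2,\eps_3$ have finite Fisher information. Put $J_k=\FI(\eps_k)^{-1}$, $J_v=\FI(v)^{-1}$ and
\[
\bar s=J_2-\tau J_2^2\,\gamma_3^{*\top}\big\{\tau(J_3+J_2\gamma_3^*\gamma_3^{*\top})+(1-\tau)J_v\big\}^{-1}\gamma_3^*.
\]
Then
\[
\sqrt n(\widehat\beta-\beta^*)\tod\cN(0,\bar s\,\Sigma_W^{-1}),\qquad
\sqrt n(\widehat\theta-\theta^*)\tod\cN\big(0,\{\bar s+(1-\tau)\beta_2^{*\top}J_1\beta_2^*\}\Sigma_X^{-1}\big).
\]
For each contrast, the limit law of any regular estimator is the convolution of the corresponding normal law with a probability measure, even if the error laws are known.
\end{theorem}

\section{Discussion}

We have determined the efficiency bound for the direct effect and prediction parameters under an unknown law of the outcome noise, together with the exact range of dimensions in which it can be attained. Pre-outcome surrogates are limited by the number of labels. Post-outcome surrogates are limited only by the total sample size, unless the outcome noise is Gaussian.

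Several questions remain. First, the theory is asymptotic for a fixed $F$. Finite-sample guarantees would have to depend on the distance of $F$ from the Gaussian law, and we report no numerical study. Second, we assume centered covariates and independent errors, so the results do not replace the guarantee under misspecification in Theorem~5 of \citet{cyz}. Third, we do not treat the coefficients of the post-outcome equation. Finally, it would be useful to know the largest $d_2$ for which the bound can be attained in polynomial time.

\section*{Supplementary material}

Section~\ref{sec:lemmas} below contains the auxiliary lemmas. Section~\ref{sec:proofs} proves the theorems and the claim in Remark~\ref{rem:comp}.

\clearpage
\appendix
\renewcommand\thesection{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\textbf{SUPPLEMENTARY MATERIAL}\end{center}

\section{Auxiliary lemmas}\label{sec:lemmas}

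Every regression in Algorithm~\ref{alg} that enters $\widehat\beta$ includes $W$. Hence $\widehat\beta-\beta^*$ is a function of the variables $(W_i,\eps_{2i},v_i)$ alone. Replacing every $W_i$ by $AW_i$, with $A$ invertible, multiplies it by $(A^\top)^{-1}$. We call this property equivariance, and we use it to take $\Sigma_W=I$ unless stated otherwise. We also standardize the errors by writing
\[
\eps=\eps_2/\sigma,\qquad z=\Sigma_v^{-1/2}v=a\eps+z_0,\qquad a=\sigma\Sigma_v^{-1/2}\gamma_3^*.
\]
Then $\var(z)=I$, $\|a\|^2=\kappa_n$, and $z_0$ is independent of $\eps$ with covariance $I-aa^\top$. All quantities in Steps 1--3 are expressed in these coordinates, so that $h^\top v$ becomes $h^\top z$. Assumption~\ref{ass:law} implies Assumption~\ref{ass:gen} with $b_n=0$. The constant $C$ may change from line to line.

\begin{lemma}\label{lem:gram}
Let Assumption~\ref{ass:gen} hold, and let $H$ be a nonrandom $d_2\times k$ matrix with orthonormal columns. In a sample of size $n'$ with $q+k=o(n')$, the sample second-moment matrix of $(W,\eps,H^\top z)$ differs from its expectation by $o_p(1)$ in operator norm, uniformly over the choice of $H$. If $E\eps^4<\infty$, the difference is $O_p[\{(q+k)/n'\}^{1/2}]$.
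\end{lemma}

\begin{proof}
The vector $x=(W,H^\top z_0)$ has covariance at most $I$, and each of its linear forms has sub-Gaussian norm at most $C$ times its standard deviation. Its sample second-moment matrix therefore has error $O_p[\{(q+k)/n'\}^{1/2}]$ \citep[Theorem~4.7.1]{vershynin}. By independence, $E\|\avg\eps_ix_i\|^2\le(q+k)/n'$. Also $\avg\eps_i^2\to1$ in probability, at rate $n'^{-1/2}$ if $E\eps^4<\infty$. Finally, $(W,\eps,H^\top z)$ is the image of $(\eps,x)$ under a linear map of norm at most $2$.
\end{proof}

\begin{lemma}[Consistency of the index]\label{lem:index}
Under Assumptions~\ref{ass:dim} and~\ref{ass:gen}, $\|\widehat h\|\to1$ and $\widehat h^\top a\to\sqrt\kappa$ in probability.
\end{lemma}

\begin{proof}
\textbf{Step 1. Control $\widehat Q$.} Fold 1 has size $N'\sim N/5$, and $q+d_2=o(N)$. Let $\widehat z_i$ be its residuals. Lemma~\ref{lem:gram} with $H=I$ gives
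\begin{equation}\label{eq:white}
\|\widehat\Sigma_v-I\|=o_p(1),\qquad\sup_{\|u\|=1}\avg\{u^\top(\widehat\Sigma_v^{-1/2}\widehat z_i-z_i)\}^2=o_p(1).
\end{equation}
Let $Q(u)$ be the $\cW$-distance between the law of $u^\top z$ and $\cN(0,1)$. We claim that
\begin{equation}\label{eq:unif}
\sup_{\|u\|=1}|\widehat Q(\widehat\Sigma_v^{-1/2}u)-Q(u)|=o_p(1).
\end{equation}
By \eqref{eq:white} and Kantorovich duality, it suffices to bound $|\avg f(u^\top z_i)-Ef(u^\top z)|$ uniformly over unit $u$ and $1$-Lipschitz $f$ with $f(0)=0$.

Fix $R>0$ and choose finitely many such functions $f_l$ that form a $1/R$-net in the supremum norm on $[-R,R]$. Every $f$ then satisfies $|f(x)-f_l(x)|\le(1+2x^2)/R$ on all of $\R$ for some $l$. For each $l$, symmetrization and the contraction inequality \citep[Theorem~4.12]{lt} give
\[
E\sup_{\|u\|=1}|\avg f_l(u^\top z_i)-Ef_l(u^\top z)|\le4E\|\avg\varsigma_iz_i\|\le4(d_2/N')^{1/2},
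\]
where the $\varsigma_i$ are independent random signs. The supremum over $u$ and $f$ is thus at most $6/R+o_p(1)$. Since $R$ is arbitrary, \eqref{eq:unif} follows.

\textbf{Step 2. Control the distance from $a$ to the leading directions.} Let $E_k$ be the span of the $\widehat h_l$ with $l\le\min(k,d_2)$. We show that $\operatorname{dist}(a,E_k)=o_p(1)$ for a deterministic power of two $k=o(n)$. If $F$ is Gaussian, take the smallest power of two with $k\ge d_2$, so that $E_k=\R^{d_2}$. Otherwise choose $k=o(n)$ with $(1+b_n)/k\to0$. We may assume that $k<d_2$.

The vector $z$ has the law of a Gaussian vector plus an independent centered vector whose covariance $K$ satisfies $\tr K\le\kappa_n+b_n$, because $\Sigma_v\succeq\Sigma_3$. Replacing the second summand by an independent Gaussian vector with covariance $K$ produces a standard normal vector. This coupling shows that $Q(u)\le2(u^\top Ku)^{1/2}$ for unit $u$. The vectors $u_l=\widehat\Sigma_v^{1/2}\widehat h_l$ are orthonormal, so
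\[
\min_{l\le k}Q(u_l)\le2\{(1+b_n)/k\}^{1/2}\to0.
\]
If a unit vector $u$ is orthogonal to $u_1,\dots,u_k$, then $\widehat\Sigma_v^{-1/2}u$ is feasible in each of the first $k$ maximizations. By \eqref{eq:unif}, $Q(u)\le\min_{l\le k}Q(u_l)+o_p(1)=o_p(1)$, uniformly over such $u$.

Let $a^\perp$ be the component of $a$ orthogonal to $u_1,\dots,u_k$. If it is nonzero, take $u=a^\perp/\|a^\perp\|$, for which $u^\top z=\|a^\perp\|\eps+u^\top z_0$. For any $x_0>0$, the $\cW$-distance from the law of $x\eps+V$ to $\cN(0,1)$ is bounded away from zero over $x\in[x_0,1]$ and $V$ independent of $\eps$ with $EV^2\le1$. Otherwise tightness would yield a limit $x\eps+V\sim\cN(0,1)$ with $x>0$. By the theorem of \citet{cramer}, independent summands of a Gaussian variable are Gaussian, and this contradicts the choice of $F$. Hence $\|a^\perp\|=o_p(1)$. Since $\widehat\Sigma_v^{-1/2}(a-a^\perp)\in E_k$, the claim follows from \eqref{eq:white}.

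\textbf{Step 3. Control the two regressions.} Let $E$ be a subspace that is independent of a labeled fold and has dimension at most a deterministic $o(n)$. In the regression of $Y$ on $W$ and the surrogate directions in $E$, the surrogate coefficient equals that in the regression of $\sigma\eps$ on $W$ and $\{h^\top z:h\in E\}$. By Lemma~\ref{lem:gram}, applied conditionally on $E$, it equals $\sigma P_Ea+o_p(1)$, where $P_E$ is the orthogonal projection onto $E$.

Taking $E=E_k$ gives $\widehat c_k=\sigma a+o_p(1)$ for the $k$ chosen above. The span of all the vectors $\widehat c_k$ has dimension $O(\log n)$, so a second application gives $\widehat c=\sigma a+o_p(1)$. By \eqref{eq:white}, $\|\widehat h\|\to1$. If $\kappa>0$, then $\widehat h-a/\|a\|=o_p(1)$. If $\kappa=0$, then $|\widehat h^\top a|\le\|\widehat h\|\|a\|=o_p(1)$.
\end{proof}

The next lemma treats Steps 4 and 5 in a form that covers all versions of the algorithm. Suppose that $Y=\beta^{*\top}W+e$, that the surrogates equal $\Pi^{*\top}W+u$, and that $(e,u)$ is centered and independent of $W$. Let $T$ be obtained by applying $H^\top$ to the surrogates, where $H$ has a fixed number of columns and depends only on folds 1--3. Put $t=H^\top u$ and $\zeta=(e,t^\top)^\top$. We write $E_*$ for the expectation over a new subject, given folds 1--4. Recall that $\lambda^3=(q/n)^{1/2}$.

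\begin{lemma}[One-step expansion]\label{lem:step}
Suppose that $q=o(n)$, $EW=0$, $\sup_{\|c\|=1}E(c^\top W)^4\le C$ and $E_*\|\zeta\|^2=O_p(1)$. Suppose also that $\|\avg W_iW_i^\top-I\|=o_p(1)$ on each $\cI_k$ and on the full sample. Then $\avg_{i\in\cI_4}\|\widetilde\zeta_i-\zeta_i\|=O_p(\lambda^3)$. Assume further that, in every rotation:

(a) the first and second derivatives of $\widehat g$ and $\widehat\chi$ are uniformly $O_p(1/\lambda)$;

(b) $E_*\{\widehat g(\zeta)-g_n(e,u)\}^2+E_*\{\widehat\chi(t)-\chi_n(u)\}^2=o_p(1)$, where $g_n$ and $\chi_n$ are nonrandom functions with bounded second moments, common to all rotations;

(c) $E_*\nabla\widehat g(\zeta)^\top+\tau\,(0,E_*\nabla\widehat\chi(t)^\top)\to(1,0,\dots,0)$ in probability.

\noindent Then $\|\widehat\beta-\beta^*-\Lambda\|=o_p\{(q/n)^{1/2}\}$, where
\[
\Lambda=\frac1n\sum_{i\in\cI}W_i\,g_n(e_i,u_i)+\frac1N\sum_{i\in\cJ}W_i\,\chi_n(u_i).
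\]
\end{lemma}

\begin{proof}
Let $\Delta=(\widetilde\beta-\beta^*,\widetilde\pi-\Pi^*H)$, so that $\widetilde\zeta_i=\zeta_i-\Delta^\top W_i$. Given $H$ and the regressors in $\cI_4$, the mean of $\|\Delta\|_F^2$ is $E_*\|\zeta\|^2\tr\{(\sum_{\cI_4}W_iW_i^\top)^{-1}\}$. Hence $\|\Delta\|_F=O_p(\lambda^3)$, which gives the first assertion.

Let $\Lambda_5$ be the part of $\Lambda$ that comes from fold 5. Given folds 1--4, $D-\Lambda_5$ is a sum of independent vectors. The fourth-moment condition gives $E_*(\|W\|^2\|\Delta^\top W\|^2)\le Cq\|\Delta\|_F^2$. Using (a), (b), the independence of $W$ and $(e,u)$, and $m/N^2\le1/n$, the trace of the conditional covariance of $D-\Lambda_5$ is at most
\[
\frac qn\big\{o_p(1)+O_p(\lambda^{-2})\|\Delta\|_F^2\big\}=o_p(q/n).
\]

For the conditional mean, any function of $(e,u)$ is uncorrelated with $W$. A Taylor expansion therefore gives
\[
E_*\{W\widehat g(\zeta-\Delta^\top W)\}=-\Delta\,E_*\nabla\widehat g(\zeta)+R,
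\]
where $\|R\|\le O_p(1/\lambda)\sup_{\|c\|=1}E_*(|c^\top W|\,\|\Delta^\top W\|^2)=O_p(\lambda^5)$. The same expansion applies to $\widehat\chi$. Since $|\cI_5|/n\to1/5$ and $|\cJ_5|/N\to\tau/5$, condition (c) yields
\[
D=\Lambda_5-(\widetilde\beta-\beta^*)/5+o_p(\lambda^3).
\]
Also $E\|\Lambda_5\|^2\le Cq/n$, so $\|D\|=O_p(\lambda^3)$. The inverse matrix in the definition of $\widehat\beta$ may thus be replaced by $I$ at a cost of $o_p(\lambda^3)$. Summing over the five rotations proves the lemma.
\end{proof}

\begin{lemma}[Score estimation]\label{lem:score}
Let $\zeta_n$ and $\zeta_n^\circ$ be jointly distributed vectors in $\R^\ell$, where $\zeta_n^\circ$ has a fixed law with score $\psi$ and finite information $\Phi$. Suppose that $\zeta_n-\zeta_n^\circ\to0$ in probability and $\FI(\zeta_n)\to\Phi$. Let $\widehat\psi$ be computed by \eqref{eq:score}, with $\lambda\to0$, from $n'\asymp n$ points $x_i$ such that $\avg\|x_i-\zeta_{n,i}\|=O_p(\lambda^3)$ for independent copies $\zeta_{n,i}$ of $\zeta_n$. Then the first and second derivatives of $\widehat\psi$ are bounded by $C/\lambda$, and in probability
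\[
E_*\|\widehat\psi(\zeta_n)-\psi(\zeta_n^\circ)\|^2\to0,\qquad E_*\nabla\widehat\psi(\zeta_n)\to\Phi,\qquad\avg\widehat\psi(x_i)\widehat\psi(x_i)^\top\to\Phi.
\]
\end{lemma}

\begin{proof}
We use two facts about $\cH$ \citep[Corollary~4.36 and Theorem~4.63]{sc}. Evaluation of a function, or of a partial derivative of order at most two, is a linear functional of norm at most $C$. Moreover, $\cH$ is dense in $L^2(P)$ for every probability measure $P$.

Comparison with $f=0$ in \eqref{eq:score} gives $\lambda\|\widehat\psi\|_{\cH^\ell}^2\le C\|\widehat\psi\|_{\cH^\ell}$. Thus $\widehat\psi$ lies in the ball of radius $C/\lambda$, which proves the bound on its derivatives.

On this ball, the functions $ff^\top$ and $\dv f$ are $C\lambda^{-2}$-Lipschitz. Their entries at $x$ are also inner products of an element of norm at most $C\lambda^{-2}$ with a bounded function of $x$ that takes values in $\cH\otimes\cH$ or $\cH^\ell$. A sample mean of bounded Hilbert-valued variables has error $O_p(n^{-1/2})$, and $n^{-1/2}\le\lambda^3$. Hence, uniformly on the ball,
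\begin{equation}\label{eq:ball}
\|\avg(ff^\top)(x_i)-E(ff^\top)(\zeta_n)\|+|\avg\dv f(x_i)-E\dv f(\zeta_n)|=O_p(\lambda).
\end{equation}

Write $\psi_n$ for the score of $\zeta_n$. Integration by parts gives
\[
\mathcal R_n(f):=E\|f(\zeta_n)-\psi_n(\zeta_n)\|^2=E\{\|f(\zeta_n)\|^2-2\dv f(\zeta_n)\}+\tr\FI(\zeta_n).
\]
Fix $\delta>0$ and choose $f_0\in\cH^\ell$ with $E\|f_0(\zeta_n^\circ)-\psi(\zeta_n^\circ)\|^2<\delta^2$. The function $\|f_0\|^2-2\dv f_0$ is bounded and continuous, and $\FI(\zeta_n)\to\Phi$. Hence $\mathcal R_n(f_0)<\delta^2$ for large $n$. By \eqref{eq:ball} and the definition of $\widehat\psi$,
\[
\mathcal R_n(\widehat\psi)\le\mathcal R_n(f_0)+\lambda\|f_0\|_{\cH^\ell}^2+O_p(\lambda).
\]
Also $f_0(\zeta_n)-f_0(\zeta_n^\circ)\to0$ in $L^2$, so the $L^2$-norm of $\psi_n(\zeta_n)-\psi(\zeta_n^\circ)$ is at most $2\delta+o(1)$. As $\delta$ is arbitrary, both $\widehat\psi(\zeta_n)$ and $\psi_n(\zeta_n)$ approach $\psi(\zeta_n^\circ)$ in $L^2$. This proves the first limit. The second follows because $E_*\nabla\widehat\psi(\zeta_n)=E_*\{\widehat\psi(\zeta_n)\psi_n(\zeta_n)^\top\}$, and the third follows from \eqref{eq:ball}.
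\end{proof}

The following lemma is the convolution argument of \citet{hajek}, applied to a least favorable submodel.

\begin{lemma}\label{lem:conv}
Let $\omega$ and $\zeta=(e,t^\top)^\top$ be independent with fixed laws, where $E\omega=0$, $E\omega^2=1$ and $\FI(\zeta)$ is finite. Use the notation \eqref{eq:eff}, and let $\delta_n=(s,(1-\tau_n)w^\top J_0)^\top$. Under $P_{n,\eta}$, let each $\zeta_i$ be shifted by $\eta n^{-1/2}\omega_i\delta_n$. We observe $(\omega_i,\zeta_i)$ for $i\in\cI$, $(\omega_i,t_i)$ for $i\in\cJ$, and possibly other variables whose conditional law given these does not depend on $\eta$.

Suppose that a statistic $R_n$ satisfies $R_n-\eta s\tod L$ under $P_{n,\eta}$ for every $\eta\in\R$. Then $L$ is the convolution of $\cN(0,s)$ with a probability measure. If $L=\cN(0,s)$, then $R_n-\Lambda_n\to0$ in $P_{n,0}$-probability, where
\[
\Lambda_n=\frac1{\sqrt n}\sum_{i\in\cI}\omega_ig(\zeta_i)+\frac{\sqrt n}N\sum_{i\in\cJ}\omega_i\chi(t_i).
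\]
\end{lemma}

\begin{proof}
Finite Fisher information makes both shift families differentiable in quadratic mean. For $m\ge1$, the shift of an unlabeled $t_i$ is $\eta\{\tau_n(1-\tau_n)/m\}^{1/2}\omega_iJ_0w$. The local expansion of the likelihood in each sample \citep[Theorem~7.2]{vdv} and the identities \eqref{eq:id} give
\[
\log\frac{dP_{n,\eta}}{dP_{n,0}}=\eta\Lambda_n-\frac{\eta^2s}2+o_p(1),\qquad\Lambda_n\tod\cN(0,s).
\]
Along a subsequence with bounded $m$, the unlabeled terms on both sides vanish, so the expansion holds there too.

Let $(R,\Lambda)$ be a subsequential limit in law of $(R_n,\Lambda_n)$ under $P_{n,0}$. Le Cam's third lemma gives
\[
E\exp\{\mathrm iy(R-\eta s)+\eta\Lambda-\eta^2s/2\}=E\exp(\mathrm iyR)
\]
for all real $y$ and $\eta$. The left side is entire in $\eta$. Setting $\eta=-\mathrm iy$ yields $E\exp(\mathrm iyR)=\exp(-y^2s/2)\,E\exp\{\mathrm iy(R-\Lambda)\}$, which proves both assertions.
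\end{proof}

The last lemma is a van Trees-type inequality \citep[cf.][]{gill} on the sphere. It shows that $k$ observations cannot determine the influence of a single subject when that influence depends on an unknown direction in dimension comparable to $k$.

\begin{lemma}\label{lem:sphere}
Let $\xi$ be uniform on the unit sphere in $\R^d$, $d\ge3$. Given $\xi$, let $(o_i,x_i)$, $i\le k$, be independent, and write $x_i=y_i\xi+x_i^\perp$ with $y_i=\xi^\top x_i$. Suppose that, given $\xi$, the vector $x_i^\perp\sim\cN(0,I-\xi\xi^\top)$ is independent of $(o_i,y_i)$. Suppose also that $(o_i,y_i)$ has a density $p_i$ that does not depend on $\xi$ and is locally absolutely continuous in $y$. Put $\rho_i=-\partial_y\log p_i(o_i,y_i)$, and assume that $Ey_i^2=1$ and $E\rho_i^2\le C_0$. Then, with $\cD=(o_i,x_i)_{i\le k}$, every square-integrable $G=G(o_1,y_1)$ satisfies
\[
E\var(G\mid\cD)\ge c_0\,\{E(G\rho_1)\}^2\,\frac d{d+k},
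\]
where $c_0>0$ depends only on $C_0$.
\end{lemma}

\begin{proof}
The posterior density of $\xi$ is proportional to $\mathcal L(\xi)=\prod_ip_i(o_i,\xi^\top x_i)/\phi(\xi^\top x_i)$, where $\phi$ is the standard normal density. For fixed data, each factor is a bounded absolutely continuous function of $\xi^\top x_i$. Under the uniform law, $\xi^\top x_i$ has a bounded density because $d\ge3$. Hence $\mathcal L$ has an integrable weak gradient on the sphere, equal to $\mathcal L\sum_i(y_i-\rho_i)x_i^\perp$.

The tangent field $\xi\mapsto x_1^\perp$ has divergence $-(d-1)y_1$. The divergence of $\mathcal Lx_1^\perp$ is therefore $\mathcal LU$, where
\[
U=\sum_{i\le k}(y_i-\rho_i)\,x_1^{\perp\top}x_i^\perp-(d-1)y_1.
\]
A divergence integrates to zero over the sphere, so $E(U\mid\cD)=0$.

Now condition on $\xi$. The terms with $i\ne1$ are orthogonal to $G$ and to each other, and each has second moment at most $Cd$. Also $\|x_1^\perp\|^2\sim\chi^2_{d-1}$ is independent of $(o_1,y_1)$. It follows that
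\[
E(GU)=-(d-1)E(G\rho_1),\qquad EU^2\le C(d^2+kd).
\]
Since $E(GU)=E[\{G-E(G\mid\cD)\}U]$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\mbox{}\par\noindent
\textbf{Step 1. Control $\widehat g$ and $\widehat\chi$.} Given folds 1--3, the residual of the index is
\[
t=\widehat h^\top z=A\eps+BZ',\qquad A=\widehat h^\top a,\qquad B=(\|\widehat h\|^2-A^2)^{1/2},
\]
where $Z'$ is standard normal and independent of $\eps$. By Lemma~\ref{lem:index}, $(A,B)\to(\sqrt\kappa,\sqrt{1-\kappa})$ in probability.

The information of $\zeta=(\eps_2,t)^\top$ is continuous in $(A,B)$ for $B>0$, because $\zeta$ is an invertible linear image of $(\eps,Z')$. The information of $t$ is continuous too. Indeed, with $\phi_B$ the $\cN(0,B^2)$ density, the density $f$ of $t$ satisfies
\[
f'(x)^2/f(x)\le B^{-4}E\{(x-A\eps)^2\phi_B(x-A\eps)\}
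\]
by the Cauchy--Schwarz inequality. Both sides are continuous in $(A,B)$ for each $x$, and the right side has integral $B^{-2}$. The generalized dominated convergence theorem therefore applies.

If $\kappa>0$, put $Z=a^\top z_0/\{\kappa_n(1-\kappa_n)\}^{1/2}$. Then $E_*(Z'-Z)^2=o_p(1)$, since $\widehat h-a/\|a\|=o_p(1)$. If $\kappa=0$, put $Z=Z'$. In both cases let $t^\circ=\sqrt\kappa\,\eps+\sqrt{1-\kappa}\,Z$ and $\zeta^\circ=(\eps_2,t^\circ)^\top$. This vector has the fixed law of $(\eps_2,t_\kappa)^\top$, and $E_*\|\zeta-\zeta^\circ\|^2=o_p(1)$.

Define $g_n=g(\zeta^\circ)$ and $\chi_n=\chi(t^\circ)$ from \eqref{eq:eff}. These functions of $(\eps_2,v)$ do not depend on $\widehat h$. For $\kappa=0$ this is because $w=0$, so that $\chi=0$ and $g$ depends only on $\eps_2$.

The moment and Gram matrix conditions of Lemma~\ref{lem:step} hold by Gaussianity and Lemma~\ref{lem:gram}. Its first assertion lets us apply Lemma~\ref{lem:score}, conditionally on folds 1--3, to both $(\zeta,\zeta^\circ)$ and $(t,t^\circ)$. Thus the estimates of $J$, $J_0$, $w$ and $s=s_\beta$ are consistent, and conditions (a) and (b) hold. Moreover, $E_*\nabla\widehat g\to(1,-\tau w)^\top$ and $E_*\widehat\chi'\to w$, which gives (c). We conclude that $R=\widehat\beta-\beta^*-\Lambda$ satisfies $\|R\|=o_p\{(q/n)^{1/2}\}$.

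\smallskip\noindent
\textbf{Step 2. Control $c^\top(\widehat\beta-\beta^*)$.} Let $\|c\|=1$. Applying a fixed rotation to all the $W_i$ preserves the law of $(W_i,\eps_{2i},v_i)$ and rotates $R$, by equivariance. So $R$ is spherically symmetric, and $c^\top R=\|R\|\,O_p(q^{-1/2})=o_p(n^{-1/2})$. With $\omega_i=c^\top W_i\sim\cN(0,1)$,
\[
\sqrt n\,c^\top\Lambda=\frac1{\sqrt n}\sum_{i\in\cI}\omega_ig(\zeta_i^\circ)+\frac{\sqrt n}N\sum_{i\in\cJ}\omega_i\chi(t_i^\circ).
\]
The two sums are independent, and their summands have fixed laws. The second term has variance $\tau_n(1-\tau_n)E\chi^2$, and $m\to\infty$ unless $\tau=0$. The central limit theorem and \eqref{eq:id} prove (i).

\smallskip\noindent
\textbf{Step 3. Control $c^\top(\widehat\theta-\theta^*)$.} Return to the original coordinates. Let $\mathbf W$ and $\mathbf X$ be the full-sample design matrices, and put $\Gamma=\mathbf W^\top\mathbf W$ and $\Gamma_X=\mathbf X^\top\mathbf X$. The matrix $\mathbf W\Gamma^{-1/2}$ is uniformly distributed over matrices with orthonormal columns and is independent of $\Gamma$. By equivariance, $V=\Gamma^{1/2}(\widehat\beta-\beta^*)$ is the error of the algorithm run on that design. Hence $V$ is spherically symmetric and independent of $\Gamma$.

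It follows that, for any nonzero $\Gamma$-measurable vector $b$, the ratio $b^\top(\widehat\beta-\beta^*)/(b^\top\Gamma^{-1}b)^{1/2}$ is independent of $\Gamma$ and has the law of the first coordinate $V_1$. Taking $b$ deterministic and using (i) with Lemma~\ref{lem:gram}, we obtain $(n/N)^{1/2}V_1\tod\cN(0,s_\beta)$.

Now take $b=(c^\top,c^\top\widehat\alpha)^\top=\Gamma(c^\top\Gamma_X^{-1},0)^\top$. Then $b^\top\Gamma^{-1}b=c^\top\Gamma_X^{-1}c$, and
\[
c^\top(\widehat\theta-\theta^*)=b^\top(\widehat\beta-\beta^*)+c^\top(\widehat\alpha-\alpha^*)\beta_2^*.
\]
Divide by $(c^\top\Gamma_X^{-1}c)^{1/2}$. The first term then has the law of $V_1$ and is independent of $\Gamma$. The second is $\Gamma$-measurable and is exactly $\cN(0,r_n)$. Since $n/N\to1-\tau$ and $Nc^\top\Gamma_X^{-1}c/(c^\top\Sigma_X^{-1}c)\to1$ in probability, (ii) follows.

\smallskip\noindent
\textbf{Step 4. Control the variance estimates.} Step 1 gives $\widehat s_\beta\to s_\beta$. If $\widehat\beta_2$ is replaced by $\beta_2^*$, then $\widehat r$ has the law of $r_n\chi^2_{N-p}/N$, which converges to $r$. This replacement changes $\widehat r^{1/2}$ by at most $N^{-1/2}\|\mathbf W(\widehat\beta-\beta^*)\|=O_p\{(q/n)^{1/2}\}$. Together with Lemma~\ref{lem:gram}, this proves (iii).
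\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:comp}]
By Step 3 of the proof of Lemma~\ref{lem:index}, it suffices to show that the distance from $a$ to the span of $\widehat c_1$ is $o_p(1)$. This is trivial if $\kappa=0$, so let $\kappa>0$.

Condition on the first half of fold 1. In standardized coordinates, $x=a\eps+G$, where $G$ is a centered Gaussian vector independent of $\eps$. With $K=\var(x)$, Lemma~\ref{lem:gram} gives $\|M-I\|+\|K-I\|=O_p[\{(d_2+q)/N\}^{1/2}]$. Hence $\{\tr(MK)-d_2\}^2=o_p(d_2)$. Write
\[
x^\top Mx-d_2=\{G^\top MG-E(G^\top MG)\}+2\eps\,a^\top MG+(\eps^2-1)a^\top Ma+\{\tr(MK)-d_2\}.
\]
Odd Gaussian moments vanish, so $E\{x(x^\top Mx-d_2)\}=(E\eps^3)(a^\top Ma)\,a$. The first term in the display and $\|G\|$ both have fourth moment $O_p(d_2^2)$. Using $E\eps^6<\infty$ and independence, we get $E\|x(x^\top Mx-d_2)\|^2=O_p(d_2^2)$. The sample mean thus has error $O_p(d_2/\sqrt N)=o_p(1)$. Therefore $\widehat c_1=\kappa(E\eps^3)a+o_p(1)$, as required.
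\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take any admissible sequence with $\kappa_n=\kappa$ and $r_n=r$. Choose a unit vector $u$ with $a=\sqrt\kappa\,u$, and put $t=u^\top z$. Then $(\eps_2,t)$ has the law of $(\eps_2,t_\kappa)$ and is independent of $z-tu$.

For $\beta^*$, apply Lemma~\ref{lem:conv} with $\zeta=(\eps_2,t)^\top$ and $\omega=c^\top\Sigma_W^{-1}W/(c^\top\Sigma_W^{-1}c)^{1/2}$. The shift adds linear functions of $W$ to $Y$ and $S_2$, so it changes only $\beta^*$ and $\Pi^*$. It changes $r_n^{1/2}$ by $O(n^{-1/2})$, so the shifted sequence is admissible. It increases $\sqrt n\,c^\top\beta^*/(c^\top\Sigma_W^{-1}c)^{1/2}$ by exactly $\eta s_\beta$. The lemma therefore applies with $R_n$ equal to the normalized error about the unshifted value.

For $\theta^*$, let $t'$ be a standard normal linear form in $\eps_1$ with $\beta_2^{*\top}\eps_1=\sqrt r\,t'$. Take $\zeta=(\eps_2+\sqrt r\,t',t',t)^\top$ and $\omega=c^\top\Sigma_X^{-1}X/(c^\top\Sigma_X^{-1}c)^{1/2}$. Write $w_\beta,g_\beta$ for the quantities \eqref{eq:eff} in the preceding case. Since $t'$ is independent of $(\eps_2,t)$, formula \eqref{eq:eff} now gives
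\begin{equation}\label{eq:gtheta}
w=(\sqrt r,w_\beta)^\top,\qquad s=s_\theta,\qquad g=g_\beta+(1-\tau)\sqrt r\,t'.
\end{equation}
The shift changes only the coefficients of $X$ in \eqref{eq:model}, and it increases the normalized value of $c^\top\theta^*$ by $\eta s_\theta$. Lemma~\ref{lem:conv} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Sufficiency in (i) is Theorem~\ref{thm:upper}. For the other assertions, we may take the target to be the first coordinate. Consider the laws with $\Sigma_X=I$, $\Sigma_1=I$, $\alpha^*=0$, $\Pi^*=0$ and
\[
\beta_1^*=(0,\xi_0^\top)^\top,\qquad\beta_2^*=\sqrt r\,\xi_1,\qquad\gamma_3^*=\sqrt\kappa\,\xi_2/\sigma,\qquad\Sigma_3=I-\kappa\xi_2\xi_2^\top,
\]
where $\xi_0,\xi_1,\xi_2$ are unit vectors and $\xi_0$ is absent if $p=1$. These laws have $\Sigma_v=I$, $\kappa_n=\kappa$ and $r_n=r$, and both targets equal zero. In the notation of the preceding proof, $t=\xi_2^\top S_2$, $t'=\xi_1^\top S_1$, and $\omega$ is the first covariate. The variables $\omega_i$ are independent of all the other data, which we denote by $\cD$.

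\smallskip\noindent
\textbf{Step 1. Efficiency determines the influence of one subject.} Suppose that an estimator has the uniform limit law stated in (i). Let $\xi$ be one of the three unit vectors, and keep the other two fixed. By Lemma~\ref{lem:conv}, applied as in the proof of Theorem~\ref{thm:lower}, $R_n-\Lambda_n(\xi)\to0$ in probability along every sequence of values of $\xi$. The convergence is therefore uniform in $\xi$. Here $R_n$ is $\sqrt n$ times the estimator and does not depend on $\xi$.

Give $\xi$ the uniform law, and let $\xi'$ be a conditionally independent draw from its posterior given $\cD$. Each of $\xi$ and $\xi'$ has the same joint law with the data. Hence $\Lambda_n(\xi)-\Lambda_n(\xi')\to0$ in probability. Both variables converge in law to $\cN(0,s)$ with converging second moments, so their squares are uniformly integrable and the difference tends to zero in $L^2$.

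Let $G(\xi)$ be the value of $g$ for one labeled subject. The $\omega_i$ are independent of $(\cD,\xi,\xi')$, and the labeled subjects are exchangeable. Consequently,
\begin{equation}\label{eq:zero}
2E\var\{G(\xi)\mid\cD\}=E\{G(\xi)-G(\xi')\}^2\le E\{\Lambda_n(\xi)-\Lambda_n(\xi')\}^2\to0.
\end{equation}

\smallskip\noindent
\textbf{Step 2. The dimension conditions.} We apply Lemma~\ref{lem:sphere} three times. In each case, the part of $\cD$ that is not listed is independent of $\xi$ and of the listed variables. Write $(\psi_1,\psi_2)$ for the score of $(\eps_2,t)$. By \eqref{eq:id}, $E(g_\beta\psi_1)=1$ and $E(g_\beta\psi_2)=-\tau w_\beta$, where $w_\beta>0$ because $\kappa>0$. For the target $\theta^*$, the last term of $g$ in \eqref{eq:gtheta} is $\cD$-measurable unless $\xi=\xi_1$, and it can then be dropped.

\emph{Case $\xi=\xi_2$.} Take $x_i=S_{2i}$, so that $y_i=t_i$. Let $o_i=\eps_{2i}$ for labeled subjects, which is observed because $\beta^*$ is fixed, and let $o_i$ be empty for unlabeled subjects. Then $\rho_1=\psi_2$ and $E(G\rho_1)=-\tau w_\beta\ne0$. The lemma applies with $d=d_2$ and $k=N$. If $F$ is Gaussian, the unlabeled $S_{2i}$ are standard normal for every $\xi$, so it applies with $k=n$.

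\emph{Case $\xi=\xi_1$.} The law of the unlabeled data does not depend on $\xi$, so $k=n$. Take $x_i=S_{1i}$ and $o_i=(Y_i-\beta_1^{*\top}X_i,t_i)=(\eps_{2i}+\sqrt r\,y_i,t_i)$. Then $d=d_1$ and $\rho_1=y_1-\sqrt r\,\psi_1$. Hence $E(G\rho_1)$ equals $-\sqrt r$ for the target $\beta_1^*$. For the target $\theta^*$ it equals $-\sqrt r+(1-\tau)\sqrt r=-\tau\sqrt r$.

\emph{Case $\xi=\xi_0$.} Take $x_i$ to be the last $p-1$ covariates and $o_i=(Y_i-\beta_2^{*\top}S_{1i},t_i)$. Then $d=p-1$, $k=n$, $\rho_1=y_1-\psi_1$ and $E(G\rho_1)=-1$.

In all three cases, $E(G\rho_1)$ is a nonzero constant. Lemma~\ref{lem:sphere} and \eqref{eq:zero} force $d/k\to0$, which is also trivially true along indices with $d<3$. Together these conclusions are Assumption~\ref{ass:dim}, and (i) is proved.

\smallskip\noindent
\textbf{Step 3. Gaussian noise with $d_2/n\to\infty$.} Let $\xi=\xi_2$ be uniform, and change the first coordinate of $\beta_1^*$ to $\eta\sigma^2/\sqrt n$, keeping $\Pi^*=0$. Then $(W,S_2)$ is standard normal for every $\xi$ and $\eta$. Let $\mathbf S$ be the $n\times d_2$ matrix of labeled post-outcome surrogates, and let $\boldsymbol\omega=(\omega_i)_{i\in\cI}$. After its known terms are removed, the outcome vector is
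\[
\eta\sigma^2n^{-1/2}\boldsymbol\omega+\sigma\sqrt\kappa\,\mathbf S\xi+\sigma\sqrt{1-\kappa}\,\mathbf Z,
\]
where $\mathbf Z$ is an independent standard normal vector.

Any $n$ orthonormal coordinates of $\sqrt{d_2}\,\xi$ are within total variation distance $2(n+3)/(d_2-n-3)$ of $\cN(0,I_n)$ \citep{df}. Up to $o(1)$ in total variation, the outcome vector is therefore conditionally Gaussian, with mean $\eta\sigma^2n^{-1/2}\boldsymbol\omega$ and covariance
\[
K=\sigma^2\{\kappa\,\mathbf S\mathbf S^\top/d_2+(1-\kappa)I_n\}.
\]
Since $n=o(d_2)$, we have $\|K-\sigma^2I_n\|=o_p(1)$. The conditional information for $\eta$ is $\sigma^4n^{-1}\boldsymbol\omega^\top K^{-1}\boldsymbol\omega$, which converges to $\sigma^2$ in probability. The likelihood expansion in the proof of Lemma~\ref{lem:conv} thus holds with $s=\sigma^2$.

If an estimator has uniform limit law $L$, then $R_n-\eta\sigma^2\tod L$ uniformly in $\xi$, and hence also under the mixture over $\xi$. The last paragraph of the proof of Lemma~\ref{lem:conv} now gives (ii).
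\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
By Lemmas~\ref{lem:gram} and~\ref{lem:index}, the sample second-moment matrix of $\widetilde\zeta_i$ on $\cI_4$ converges to the matrix with diagonal $(\sigma^2,1)$ and off-diagonal entry $\sigma\sqrt\kappa$. Hence $\widehat w\to\sigma\sqrt\kappa$, $\widehat s\to\sigma^2(1-\tau\kappa)$ and $\|\widehat w\widehat h-\sigma a\|\to0$ in probability.

Conditions (a)--(c) of Lemma~\ref{lem:step} therefore hold with $\chi_n=\sigma a^\top z$ and $g_n=\eps_2-\tau\chi_n$. We have
\[
Eg_n^2+\tau(1-\tau)E\chi_n^2=\sigma^2(1-\tau\kappa_n).
\]
The squares of $g_n$ and $\chi_n$ are uniformly integrable, because $a^\top z=\kappa_n\eps+a^\top z_0$ and the last term is uniformly sub-Gaussian. Steps 2--4 of the proof of Theorem~\ref{thm:upper} now apply, with the Lindeberg theorem in Step 2. They use the Gaussianity of $W$ but not that of $\eps_3$.
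\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For $\beta^*$, the residual vector $\zeta=(\eps_2,v^\top)^\top$ is an invertible linear image of $(\eps_2,\eps_3)$. Hence
\[
J_{ee}=J_2,\qquad J_{te}=J_2\gamma_3^*,\qquad J_{tt}=J_3+J_2\gamma_3^*\gamma_3^{*\top},\qquad J_0=J_v,
\]
and \eqref{eq:eff} gives $s=\bar s$. Apply Lemma~\ref{lem:score} with $\zeta_n=\zeta_n^\circ=\zeta$, and likewise to $v$. This verifies conditions (a)--(c) of Lemma~\ref{lem:step} with $H=I$. Its other conditions follow from the moment assumptions and the law of large numbers. Since $q$ is fixed, the remainder is $o_p(n^{-1/2})$, and the multivariate central limit theorem with \eqref{eq:id} gives the limit law.

For $\theta^*$, the regressor is $X$ and $e=\beta_2^{*\top}\eps_1+\eps_2$. The surrogate residual is an invertible linear image of $(\eps_1,v)$. The value of $s$ is unchanged by such a map, so we compute it with $t=(\eps_1^\top,v^\top)^\top$. The matrices $J_{tt}$ and $J_0$ then acquire a diagonal block $J_1$, the vector $J_{te}$ acquires the block $J_1\beta_2^*$, and $J_{ee}=\beta_2^{*\top}J_1\beta_2^*+J_2$. This gives $s=\bar s+(1-\tau)\beta_2^{*\top}J_1\beta_2^*$, and the same argument yields the limit law.

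The convolution statements follow from Lemma~\ref{lem:conv}, with these residual vectors and with $\omega$ as in the proof of Theorem~\ref{thm:lower}. The shifts perturb the regression coefficients by $O(n^{-1/2})$ and leave the error laws unchanged.
\end{proof}

\end{document}
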